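# A Matrix Multiplication Lower Bound for Monotone Extended Markov Ratio Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Extended Markov Ratio Decision Process (EMRDP) asks for a policy that maximizes expected reward divided by the $\omega$-th power of expected risk. Zadorojniy, Osogami and Davidovich solve it in strongly polynomial time when risk is monotone in the action. We show how far their running time can be reduced. For every fixed $\omega\in(0,1)$, monotone instances with $n$ states and $k$ actions require $\Omega(kn^{\tau})$ operations, where $\tau$ is the exponent of matrix multiplication. The bound is unconditional for randomized algebraic computation trees. It holds for discounted and average rewards, even if one only asks whether the least risky policy is optimal. For a fixed discount factor and polynomially conditioned instances, which include the hard ones, we match the bound up to a factor $n^{\delta}\log^2(nk)$ for any $\delta>0$. On such instances $\omega=0$ and $\omega=1$ take nearly linear time, whereas an intermediate $\omega$ does so if and only if $\tau=2$.

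## 1 Introduction

The EMRDP of [Zadorojniy *et al.*, 2023] trades reward against risk through the objective $\mathfrak r(\pi)/\mathfrak d^{\omega}(\pi)$. At $\omega=0$ it is an ordinary Markov Decision Process (MDP), and at $\omega=1$ it is the ratio problem of [Derman, 1962].

The main result of [Zadorojniy *et al.*, 2023] concerns monotone instances, in which a larger action at any state increases the expected risk. Their algorithm starts at the least risky policy, walks along the reward–risk frontier, and returns the best vertex. They prove a running time of $O(n^4k^2)$, and suggest that it is in fact $O(n^3k^2)$.

The input has only $n^2k$ entries, and the output is a single policy. One may therefore hope to avoid the walk. With a fixed discount factor, both endpoints $\omega\in\{0,1\}$ can be solved to high accuracy in nearly linear time. We show that doing the same for monotone instances with $0<\omega<1$ is a problem of fast matrix multiplication.

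### 1.1 Contribution

Fix $\omega\in(0,1)$.

- **An unconditional lower bound (Theorem 1).** For $n$ a multiple of $14$, a randomized algebraic computation tree needs at least $\frac1{36}(k-1)(n/14)^{\tau}$ operations to decide whether the least risky policy is optimal. The hard instances satisfy all four assumptions of [Zadorojniy *et al.*, 2023], in either reward model.
- **Bounded precision (Theorem 2).** Approximating the optimum within a factor $1-1/\mathrm{poly}(nk)$ is as hard as detecting a triangle in $k-1$ unrelated graphs with $\Theta(n)$ vertices each. This reduction uses numbers of logarithmic length.
- **A matching algorithm (Theorem 3).** With a fixed discount factor, polynomially conditioned monotone instances can be solved exactly in $O(kn^{\tau+\delta}\log^2(nk))$ operations for every $\delta>0$. This algorithm is not strongly polynomial.

On the hard instances, a policy can be evaluated in $O(n^2)$ operations, and the sequence of policies on the frontier is known in advance. The whole difficulty lies in selecting the best vertex. The lower bound is of larger order than the input size precisely when $\tau>2$. None of our proofs depends on the value of $\tau$, for which a recent preprint gives $\tau\le 9/4$ [OpenAI, 2026].

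### 1.2 Related Work

The frontier walk originates in [Zadorojniy *et al.*, 2009], and [Even and Zadorojniy, 2012] identified it with a shadow-vertex simplex method. For two actions, monotonicity corresponds to the positive marginal work condition of [Niño-Mora, 2001], and the walk to the computation of bandit indices. [Gast *et al.*, 2023] compute such indices in $O(n^{2.5286})$ operations. Recent exact algorithms for discounted MDPs appear in [Graur *et al.*, 2026]. We know of no published lower bound for monotone EMRDPs beyond the input size.

[Bürgisser *et al.*, 1991] showed that several problems of linear algebra are as hard as matrix multiplication for computation trees. [Chen, 2026] shows this for deterministic verification of a real matrix product. Verifying a product is easy with randomization, so a bound against randomized trees needs a different source of hardness. Ours is a system of inequalities.

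We combine several known techniques. Sign changes of leading monomials are used in [Grigoriev *et al.*, 1996; Grigoriev, 1999]. Extracting a tensor from the Taylor expansion of a program goes back to [Strassen, 1973; Baur and Strassen, 1983], and limit arguments for decision trees appear in [Bürgisser, 2004]. The factor $k$ comes from the asymptotic sum inequality of [Schönhage, 1981]. [Musco *et al.*, 2018] use triangle detection to prove hardness of numerical problems. Our algorithm combines divide and conquer on nested parametric solutions, as in [Gallo *et al.*, 1989], with state elimination [Sonin, 1999].

**Organization.** §2 fixes the model. §3 constructs the hard instances, and §4 derives the lower bounds. §5 gives the algorithm.

## 2 Background

An EMRDP has $n$ states, actions $0,\dots,k-1$ with $k\ge2$, transition probabilities $P$, immediate rewards $r(s,a)$ and immediate risks $d(s,a)$. A stationary policy $\pi$ has an occupation measure $\rho^\pi$ of total mass one. This is either the long-run average measure or the normalized $\beta$-discounted measure from a given initial distribution. Put
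$$\mathfrak r(\pi)=r^\top\rho^\pi,\qquad \mathfrak d(\pi)=d^\top\rho^\pi,\qquad J(\pi)=\mathfrak r(\pi)/\mathfrak d^{\omega}(\pi).$$
The goal is to maximize $J$, and OPT denotes the maximum. Throughout, $\omega$ and $\beta\in(0,1)$ are fixed rationals, and implicit constants may depend on them.

For deterministic $\pi$, the policy $\pi^{s,a}$ is obtained by changing the action at $s$ to $a$. The assumptions of [Zadorojniy *et al.*, 2023] are as follows.

**Assumption 1** (Uniqueness). *If a deterministic policy maximizes $\mathfrak r$ among the policies with the same risk, then no other deterministic or 1-randomized policy does.*

Here a 1-randomized policy mixes two actions at one state and is deterministic elsewhere.

**Assumption 2** (Irreducibility). *Every deterministic policy induces an irreducible chain.*

**Assumption 3** (Positiveness). *$\mathfrak r(\pi),\mathfrak d(\pi)>0$ for all $\pi$.*

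**Assumption 4** (Monotonicity). *$\mathfrak d(\pi^{s,0})<\dots<\mathfrak d(\pi^{s,k-1})$ for all deterministic $\pi$ and all $s$.*

Under Assumption 2, every occupation measure is a mixture of those of deterministic policies, and it determines its policy [Puterman, 1994]. The sets $\{(\mathfrak d,\mathfrak r):\mathfrak r\le\theta\mathfrak d^\omega\}$ are convex, so some deterministic policy is optimal.

An instance is **$L$-conditioned** if $1\le r(s,a),d(s,a)\le L$ for all $s,a$, and some optimal deterministic policy $\pi^*$ satisfies
$$\mathfrak r(\pi^*)-\lambda^*\mathfrak d(\pi^*)\ \ge\ \mathfrak r(\pi)-\lambda^*\mathfrak d(\pi)+1/L,\qquad \lambda^*=\omega\,\mathfrak r(\pi^*)/\mathfrak d(\pi^*),$$
for every other deterministic $\pi$. It is *polynomially conditioned* if $L=(nk)^{O(1)}$.

**Model of computation.** A *computation tree* is a finite tree whose input is $(P,r,d)$. A node forms an affine combination of earlier values with real constant coefficients, multiplies or divides two earlier values, or branches on the sign of an earlier value. Leaves carry answers. The *cost* is the largest number of multiplications, divisions and branchings on a path; affine combinations are free.

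A *randomized tree* is a distribution over finitely many trees that errs with probability at most $1/3$ on each valid input. Its cost is the largest cost of these trees. For given $n$ and $k$, a strongly polynomial algorithm unrolls into a computation tree.

The *rank* of a trilinear form is the least number of products of three linear forms that sum to it. Write $\langle e,f,g\rangle$ for the form $\operatorname{tr}(\mathbf{abc})$ on matrices of sizes $e\times f$, $f\times g$ and $g\times e$. The exponent $\tau\in[2,3]$ is the same over $\mathbb R$ and $\mathbb C$. We use the asymptotic sum inequality together with the equivalence of algebraic and topological border rank.

**Proposition 1** ([Schönhage, 1981]; [Bürgisser *et al.*, 1997, Chapters 15 and 20]). *Suppose that $\bigoplus_t\langle e_t,f_t,g_t\rangle$ is a limit of real trilinear forms of rank at most $R$, and that not all summands are $\langle1,1,1\rangle$. Then $\sum_t(e_tf_tg_t)^{\tau/3}\le R$.*

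## 3 Embedding Matrix Products in an EMRDP

Let $\omega\in(0,1)$. We place $\Theta(nk)$ vertices of the frontier on the curve $\mathfrak r=\mathfrak d^\omega$, so that all of them tie for the optimum. We then move each vertex vertically by a diagonal entry of a product of three matrices. The matrix entries act only on a sign carried by the state, which keeps the risks of these vertices fixed.

### 3.1 Construction

Let $p\ge1$, $h=2p$, $K=k-1$ and $N=Kh$. The parameters are a vector $y\in\mathbb R^N$ and matrices
$$x=(A^t,B^t,C^t)_{t=1}^K,\qquad A^t\in\mathbb R^{p\times h},\quad B^t\in\mathbb R^{h\times h},\quad C^t\in\mathbb R^{h\times p}.$$
Write $A^t_j$ for row $j$ of $A^t$ and $C^t_j$ for column $j$ of $C^t$. Both are taken to be zero for $j=0$ and for $j>p$. Also set $y_0=0$.

Put $\zeta=1/(hk)$, $\eta=c_1\zeta^3$ and $\gamma=c_2\zeta^6$, where the small rational constants $c_1,c_2>0$ are chosen in Lemma 2. We call $(x,y)$ *admissible* if all its entries have absolute value at most $\gamma$.

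**States and transitions.** A state is a triple $(\ell,i,\sigma)$ with layer $\ell\in\{1,2,3,4\}$, index $1\le i\le h$ and sign $\sigma=\pm1$. Layer 1 has only $\sigma=+1$. Thus $n=7h=14p$.

The initial distribution is uniform on layer 1. From layer 4, every action leads to this same distribution. For $\ell\le3$, action $a$ leads from $(\ell,i,\sigma)$ to $(\ell+1,i',\sigma')$ with probability
$$\frac{1+\sigma\sigma'X^{\ell,a}_{ii'}}{2h}.\tag{1}$$
Here $X^{\ell,0}=0$, and for $a\ge1$:

- row $i$ of $X^{1,a}$ is $\sum_{t\le a}(A^t_i-A^t_{i-1})$;
- $X^{2,a}=B^a$;
- column $i$ of $X^{3,a}$ is $C^a_i-C^a_{i-1}$.

Under every policy, layer $\ell$ has occupation $\mu_\ell=(1-\beta)\beta^{\ell-1}/(1-\beta^4)$ in the discounted model, and $\mu_\ell=1/4$ in the average model. When $x=0$, this mass is uniform within the layer. Let $\bar\rho(s)=\Omega(1/h)$ be the resulting occupation of state $s$.

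**Designated policies.** For $1\le t\le K$ and $1\le j\le h$, write $m=(t-1)h+j$. The group $G_m$ consists of the states of index $j$ in layers 1 and 4. If $j=1$, it also contains all states of layers 2 and 3. For each $t$ these groups partition the states, and $m(s,t)$ denotes the number of the group containing $s$.

Let $\pi_0$ take action $0$ everywhere. Obtain $\pi_m$ from $\pi_{m-1}$ by raising the action from $t-1$ to $t$ on $G_m$. Define
$$M_m=\bar\rho(G_m),\qquad D_m=1+M_1+\dots+M_m,\qquad \lambda_m=\frac{D_m^\omega-D_{m-1}^\omega}{M_m}.$$
Then $D_0=1$ and $D_N=k$.

**Risks and rewards.** For $s=(\ell,i,\sigma)$, let $\iota(s)$ be $0$, $1+i$, $1+h+i$ and $1$ in layers 1, 2, 3 and 4, respectively. Set $d(s,a)=1+a$ and
$$r(s,a)=1+\sum_{t=1}^{a}\Big(\lambda_{m(s,t)}+\eta\sigma\iota(s)-\mathbf 1[\ell=1]\,\frac h{\mu_1}\big(y_{m(s,t)}-y_{m(s,t)-1}\big)\Big).\tag{2}$$
The whole instance is an affine function of $(x,y)$.

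### 3.2 Correctness

Put $\kappa=\eta\mu_4/h^4$. Define column vectors $v^t,\tilde v^t\in\mathbb R^h$ by
$$v^t_i=\eta\mu_2t(1+i)/h^2,\qquad \tilde v^t_i=\eta\mu_3t(1+h+i)/h^3.$$
For $m=(t-1)h+j$, let
$$\Psi_m(B,C)=v^t+B^t(\tilde v^t+\kappa C^t_j),\qquad F_m(x)=A^t_j\,\Psi_m(B,C),\tag{3}$$
and let $F_0=0$. For admissible $x$, the absolute values of the three terms of $F_m$ sum to $O(\eta k\gamma)$. This is at most $\gamma/2$ when $c_1$ is small.

**Lemma 1.** *For admissible $(x,y)$ and $0\le m\le N$,*
$$\mathfrak d(\pi_m)=D_m,\qquad \mathfrak r(\pi_m)=D_m^\omega+F_m(x)-y_m .$$

*Proof.* The case $m=0$ is immediate, so let $m=(t-1)h+j$. The policy $\pi_m$ ignores the sign. By (1), each index has probability $1/h$ at every visit to a layer. The risk is therefore $D_m$. The terms of (2) that do not involve $\eta$ contribute
$$1+\sum_{l\le m}M_l\lambda_l-\sum_{l\le m}(y_l-y_{l-1})=D_m^\omega-y_m.$$

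Let $\nu_\ell(i)$ be the probability of $(\ell,i,+1)$ minus that of $(\ell,i,-1)$ at a visit to layer $\ell$. Then $\nu_1(i)=1/h$. By (1), $\nu_{\ell+1}=\nu_\ell X/h$, where $X$ collects the rows selected by $\pi_m$.

In layer 1, indices $i\le j$ use action $t$ and the others use $t-1$. Since $A^{t'}_0=A^{t'}_h=0$ for all $t'$, the selected rows sum to $A^t_j$. Layers 2 and 3 use action $t$. Hence
$$\nu_2=\frac{A^t_j}{h^2},\qquad \nu_3=\frac{A^t_jB^t}{h^3},\qquad \nu_4(i)=\frac{A^t_jB^t(C^t_i-C^t_{i-1})}{h^4}.$$
The $\eta$-terms of layers 2 and 3 contribute $A^t_jv^t$ and $A^t_jB^t\tilde v^t$. In layer 4 the action at index $i$ is $t-1+\mathbf 1[i\le j]$, and $\sum_i\nu_4(i)=0$. That layer contributes $\eta\mu_4\sum_{i\le j}\nu_4(i)=\kappa A^t_jB^tC^t_j$. ∎

**Lemma 2.** *The constants $c_1,c_2$ can be chosen so that, for all admissible $(x,y)$:*

*(a) Assumptions 1–4 hold;*

*(b) every deterministic policy other than $\pi_0,\dots,\pi_N$ has $J<1$;*

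*(c) the instance is $O((nk)^2)$-conditioned.*

*These properties persist if each $r(s,a)$ with $a\ge1$ is changed by at most $\gamma$.*

*Proof.* We introduce the perturbations in stages. Implicit constants do not depend on $c_1,c_2$.

*Stage 0: $x=0$, $y=0$, and the $\eta$-terms are omitted.* Transitions do not depend on actions. For deterministic $\pi$, let $\theta_l$ be the fraction of the mass of $G_l$ on which $\pi$ has made the switch associated with $l$. That is, for $l=(t-1)h+j$, it is the fraction with $\pi(s)\ge t$. Then
$$(\mathfrak d(\pi),\mathfrak r(\pi))=(1,1)+\sum_l\theta_lM_l(1,\lambda_l).$$
For any $\lambda$ and $m$, it follows that
$$(\mathfrak r-\lambda\mathfrak d)(\pi_m)-(\mathfrak r-\lambda\mathfrak d)(\pi)=\sum_{l\le m}(1-\theta_l)M_l(\lambda_l-\lambda)+\sum_{l>m}\theta_lM_l(\lambda-\lambda_l).\tag{4}$$
Each of $\theta_lM_l$ and $(1-\theta_l)M_l$ is either zero or $\Omega(1/h)$.

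The second derivative of $z^\omega$ on $[1,k]$ is at most $-\omega(1-\omega)/k^2$. Thus the tangent slope $\omega D_m^{\omega-1}$ lies below $\lambda_m$ and above $\lambda_{m+1}$, whenever these are defined, each time by $\Omega(1/(hk^2))$. Taking this tangent slope as $\lambda$ gives
$$\text{the difference (4) is }\Omega(\zeta^2)\text{ for all }\pi\ne\pi_m.\tag{5}$$

Now let $\pi$ not be designated. Choose $m\ge1$ with $\mathfrak d(\pi)\in[D_{m-1},D_m]$ and take $\lambda=\lambda_m$. Then (4) is the vertical distance from $\pi$ up to the chord joining $\pi_{m-1}$ and $\pi_m$. If this distance is nonzero, it is $\Omega(\zeta^2)$. If it is zero, then $\theta_l=1$ for $l<m$, $\theta_l=0$ for $l>m$, and $0<\theta_m<1$. In that case $\mathfrak d(\pi)$ is $\Omega(1/h)$ away from both ends of the chord, so the chord is $\Omega(\zeta^2)$ below the curve there. In both cases,
$$\mathfrak r(\pi)\le\mathfrak d^\omega(\pi)-\Omega(\zeta^2).\tag{6}$$

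*Stage 1: the $\eta$-terms are added.* Every reward changes by $O(\eta hk)=O(c_1\zeta^2)$. Choose $c_1$ small enough that (5) and (6) persist.

The switch from $t-1$ to $t$ at state $s$ now has slope $\lambda_{m(s,t)}+\eta\sigma\iota(s)$. The integers $\sigma\iota(s)$ are distinct within each group. For small $c_1$, all $nK$ slopes therefore differ pairwise by at least $\eta$, and at each state they decrease with $t$.

Perform the switches in order of decreasing slope. This gives a path of policies from the all-$0$ policy to the all-$K$ policy. Each edge has horizontal length $\Omega(1/h)$ and slope $O(1)$. Every deterministic policy other than the two ends of an edge lies $\Omega(\eta/h)$ below the line through that edge. Indeed, for some other switch it makes the choice opposite to the one that is optimal at the slope of the edge.

*Stage 2: $x$, $y$ and the additional reward changes are added.* The entries of the matrices $X^{\ell,a}$ are at most $2k\gamma$ in absolute value. The process restarts every four steps, so each occupation measure changes by $O(k\gamma)$ in $\ell_1$. Immediate rewards change by $O(hk\gamma)$, and all rewards and risks are $O(k)$. Thus every $\mathfrak r(\pi)$ and $\mathfrak d(\pi)$ changes by $O(hk^2\gamma)$.

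Over the range $[1,k]$, the line through each edge moves by $O(h^2k^3\gamma)=O(c_2h^{-4}k^{-3})$. Since $\eta/h=c_1h^{-4}k^{-3}$, we can choose $c_2$ so that all other deterministic policies remain strictly below it. We also choose it so that (5) and (6) persist, and (b) follows.

The probabilities (1) are positive, which gives Assumption 2. Since $\lambda_m\ge\omega/k$, every summand in (2) is $\Omega(1/k)$. So all rewards are at least $1$, which gives Assumption 3. Raising one action increased $\mathfrak d$ by $\Omega(1/h)$ before Stage 2, so Assumption 4 holds.

The path is therefore the upper boundary of the set of points $(\mathfrak d,\mathfrak r)$. A deterministic policy that is optimal at its own risk level must be a vertex of the path. Any mixture attaining the same point is supported on the two ends of an incident edge, and hence on that vertex alone. This gives Assumption 1.

Finally, $J(\pi_0)=1$, so by (b) some $\pi_m$ is optimal. By Lemma 1, its value of $\lambda^*$ is $\omega D_m^{\omega-1}+O(\gamma)$. Then (5) gives (c). ∎

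By Lemmas 1 and 2,
$$\pi_0\text{ is optimal}\iff y_m\ge F_m(x)\ \text{ for all }1\le m\le N.\tag{7}$$
If all these inequalities are strict, $\pi_0$ is the only optimal deterministic policy.

## 4 Lower Bounds

### 4.1 Arithmetic Operations

Each inequality in (7) can be checked in $O(n^2)$ operations. We must show that checking them together is expensive. The plan is to follow a tree at an input very close to the corner where all inequalities are tight, and to differentiate its tests there.

For a function $X$ of three vector variables, write $X_{\mathbf a}$, $X_{\mathbf{ab}}$, $X_{\mathbf{abc}}$ and so on for its mixed derivatives at the origin. These are linear, bilinear and trilinear forms.

**Lemma 3.** *Let $\Phi(\mathbf a,\mathbf b,\mathbf c)$ be obtained from affine functions by affine combinations and $T$ further operations. Suppose each of these is a product, a quotient or $\log|\cdot|$, and that all intermediate values are analytic at the origin. Then $\Phi_{\mathbf{abc}}$ has rank at most $12T$.*

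*Proof.* Write each operation as $Z=\varphi(X^1,X^2)$. Collect the products $X^i_{\mathbf a}X^j_{\mathbf b}$ over all operations and all $i,j\in\{1,2\}$. There are at most $4T$ of them. By the chain rule and induction, the $\mathbf{ab}$-derivative of every intermediate value lies in their span. Form the corresponding collections for $\mathbf{ac}$ and $\mathbf{bc}$.

The chain rule expresses $Z_{\mathbf{abc}}$ as a linear combination of the forms
$$X^i_{\mathbf{abc}},\qquad X^i_{\mathbf{ab}}X^j_{\mathbf c},\qquad X^i_{\mathbf{ac}}X^j_{\mathbf b},\qquad X^i_{\mathbf{bc}}X^j_{\mathbf a},\qquad X^i_{\mathbf a}X^j_{\mathbf b}X^l_{\mathbf c}.$$
By induction, $\Phi_{\mathbf{abc}}$ is a sum of the at most $12T$ collected products, each multiplied by a linear form in the remaining variable. ∎

**Theorem 1.** *Fix $\omega\in(0,1)$ and either reward model. Let $k\ge2$ and let $n$ be a multiple of $14$. Consider the $O((nk)^2)$-conditioned instances with $d(s,a)=1+a$ that satisfy Assumptions 1–4. Any randomized tree that decides on these instances whether the all-$0$ policy is optimal has cost*
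$$T\ \ge\ \frac{k-1}{36}\Big(\frac n{14}\Big)^{\tau}.$$
*The same bound holds for finding an optimal deterministic policy.*

*Proof.* Restrict the trees to the instances of §3. The parametrization is affine, so the cost does not increase. By (7), a tree that finds an optimal policy decides the first question whenever $y_m\ne F_m(x)$ for all $m$. We use only such inputs.

*Step 1: leading terms.* Put $z=y-F(x)$. Discard everything below a division by the identically zero function, since no admissible input reaches it. Each remaining node holds a rational function of $(x,z)$. Write the finitely many nonzero ones as quotients of polynomials.

Choose positive integers $w_1,\dots,w_N$ such that distinct monomials $z^e$ in these polynomials have distinct weights $w\cdot e$. Fix $\bar x=(\bar A,\bar B,\bar C)$ in the interior of the admissible region, such that the coefficient of the lightest monomial in each polynomial is nonzero at $\bar x$.

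Substitute $z_m=\delta^{w_m}u_m$. Each nonzero node function takes the form
$$\delta^{w\cdot e}\,u^{e}\big(q(x)+\delta\,\psi(x,u,\delta)\big),\qquad e\in\mathbb Z^N,\quad q(\bar x)\ne0.\tag{8}$$
Here $q$ is analytic near $\bar x$, and $\psi$ is analytic near $(\bar x,u,0)$ for every $u\in\{\pm1\}^N$.

For such $u$ and all small $\delta>0$, the input $(\bar x,F(\bar x)+z)$ is admissible, and the sign of (8) is that of $q(\bar x)u^e$. So the path taken in each tree depends only on $u$. By (7), the correct answer is yes exactly when $u=\mathbf 1$.

*Step 2: one path detects many inequalities.* Let $I$ be the set of the $Kp$ indices $m=(t-1)h+j$ with $j\le p$. Let $u^{(m)}$ be $\mathbf 1$ with coordinate $m$ negated. The acceptance probability is at least $2/3$ at $\mathbf 1$ and at most $1/3$ at each $u^{(m)}$. By averaging, one tree accepts $\mathbf 1$ and rejects $u^{(m)}$ for all $m$ in a set $I'\subseteq I$ with $|I'|\ge Kp/3$.

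Let $\phi_1,\phi_2,\dots$ be the nonzero functions tested on its accepting path. Let $e_i$, $q_i$ and $\psi_i$ be their data in (8). For $m\in I'$, some test changes sign at $u^{(m)}$, so some $e_i$ has an odd $m$-th coordinate. We can therefore choose reals $\alpha_i$ such that $E=\sum_i\alpha_ie_i$ has $E_m\ne0$ for all $m\in I'$. The function
$$\Phi=\sum_i\alpha_i\log|\phi_i|$$
is computed with at most $T$ products, quotients and logarithms.

*Step 3: an affine slice.* Introduce matrices $\mathbf a^t,\mathbf b^t,\mathbf c^t$ of the same sizes as $A^t,B^t,C^t$, with the same conventions for rows and columns. The kernel of $\bar A^t$ has dimension at least $p$. Restrict the columns of $\mathbf b^t$ to a fixed $p$-dimensional subspace of this kernel. For $m=(t-1)h+j$, set
$$A^t_j=\bar A^t_j+\delta^{w_m}\mathbf a^t_j,\qquad B=\bar B+\mathbf b,\qquad C=\bar C+\mathbf c,\qquad y_m=\delta^{w_m}+\bar A^t_j\Psi_m(\bar B,C).$$
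For fixed $\delta$, this is affine in $(\mathbf a,\mathbf b,\mathbf c)$, and the origin is the accepted input. Let $\Phi^\delta$ be the restriction of $\Phi$ to this slice. By Lemma 3, $\Phi^\delta_{\mathbf{abc}}$ has rank at most $12T$ for all small $\delta>0$.

Since $\bar A^t\mathbf b^t=0$, we have $\bar A^t_j\Psi_m(\bar B,C)=\bar A^t_j\Psi_m(B,C)$. Hence, on the slice,
$$z_m=\delta^{w_m}u_m,\qquad u_m=1-\mathbf a^t_j\Psi_m(B,C).$$
By (8), up to an additive term that depends only on $\delta$,
$$\Phi^\delta=\sum_mE_m\log u_m+\sum_i\alpha_i\log\big|q_i(x)+\delta\psi_i(x,u,\delta)\big| .$$
The right side is analytic in $(\mathbf a,\mathbf b,\mathbf c,\delta)$ near the origin.

At $\delta=0$, the second sum does not depend on $\mathbf a$. The part of the first sum that is linear in $\mathbf a$ is $-\sum_mE_m\mathbf a^t_j\Psi_m(B,C)$. By (3),
$$\lim_{\delta\to0}\Phi^\delta_{\mathbf{abc}}=-\kappa\sum_{m\in I}E_m\,\mathbf a^t_j\mathbf b^t\mathbf c^t_j .\tag{9}$$

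*Step 4: counting.* Let $s_t\le p$ be the number of indices of $I'$ that belong to $t$. Set the rows of $\mathbf a$ outside $I'$ to zero, and rescale the others by $-1/(\kappa E_m)$. Write $\mathbf b^t=W^t\mathbf b'$, where the $p$ columns of $W^t$ span the chosen subspace. Substitute $\mathbf a^t=\mathbf a'Y^t$, where $Y^t$ is a left inverse of $W^t$.

These linear substitutions do not increase rank. They turn (9) into $\bigoplus_{t:s_t>0}\langle s_t,p,h\rangle$. Proposition 1, together with $\tau\le3$ and $s_t\le p\le h$, gives
$$12T\ \ge\ \sum_t(s_tph)^{\tau/3}\ \ge\ \sum_ts_t\,p^{\tau-1}\ \ge\ Kp^\tau/3 .$$
Since $p=n/14$, the theorem follows. ∎

### 4.2 Bounded Precision

Theorem 1 concerns exact arithmetic. The same construction also constrains algorithms that approximate the optimum or inspect the bits of their input.

**Theorem 2.** *Fix $\omega\in(0,1)$ and either reward model. There is a constant $c$ with the following property. Given $k-1$ tripartite graphs with $p$ vertices in each part, one can construct in time $n^2k\operatorname{polylog}(nk)$ an EMRDP with $n=14p$ states and $k$ actions. Its data are rationals of $O(\log(nk))$ bits, and it satisfies Assumptions 1–4. From any deterministic policy with $J\ge(1-(nk)^{-c})\,\mathrm{OPT}$, one can decide in time $n^2\operatorname{polylog}(nk)$ whether some graph contains a triangle.*

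*Proof.* Let $A^t,B^t,C^t$ be $\gamma$ times the three adjacency matrices of graph $t$, padded with zeros. For $m=(t-1)h+j$, set
$$y_m=A^t_j(v^t+B^t\tilde v^t)+\kappa\gamma^3/2 .$$
These values take $O(h^2)$ operations for each $t$, and $(x,y)$ is admissible. By Lemma 1,
$$\mathfrak r(\pi_m)-D_m^\omega=\kappa\gamma^3\big(\Delta_m-\tfrac12\big)\qquad(m\ge1),$$
where $\Delta_m$ counts the triangles of graph $t$ through vertex $j$ of its first part, and is zero for $j>p$.

Round the rewards of actions $a\ge1$ to a common grid, with error at most $\kappa\gamma^3/4$. This needs $O(\log(nk))$ bits, and Lemma 2 still applies.

If there is no triangle, then $\mathrm{OPT}=1$. Otherwise $\mathrm{OPT}\ge1+\kappa\gamma^3/(4k)$. For a suitable $c$, the given policy therefore has $J>1$ exactly when a triangle exists. Its reward and risk are computed exactly by three vector–matrix products. Since $\omega$ is a fixed rational, $J$ can be compared with $1$ exactly. ∎

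Triangle detection in a graph with $bp$ vertices splits into $b^3$ tripartite instances with parts of size $p$. So for $k$ at most polynomial in $n$, a running time of $O((kn^3)^{1-\delta})$ at this accuracy would give truly subcubic triangle detection. It would then give truly subcubic Boolean matrix multiplication [Vassilevska Williams and Williams, 2018]. Under the usual conjecture that combinatorial algorithms cannot achieve this, the cubic dependence on $n$ suggested by [Zadorojniy *et al.*, 2023] is optimal among such algorithms, already for two actions.

## 5 A Matching Algorithm

This section concerns the discounted model, under Assumptions 2 and 4, with $1\le r,d\le L$.

### 5.1 Algorithm Description

A *box* restricts the action at each state to an interval. Its *size* is the sum of the lengths of these intervals, so a box of size zero is a single policy. For a policy $\pi$ in a box $\Pi$, let $\Pi_{\le\pi}$ and $\Pi_{\ge\pi}$ consist of the policies of $\Pi$ that are coordinatewise at most and at least $\pi$. Their sizes add up to that of $\Pi$.

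Let $V^\pi$ be the discounted value function of $\pi$ for the immediate reward $r-\lambda d$. The *advantage* of $(s,a)$ is
$$(r-\lambda d)(s,a)+\beta\sum_{s'}P(s'\mid s,a)V^\pi(s')-V^\pi(s).$$
Given $\varepsilon\in(0,1)$, put $H=\lceil\log_2(2L^2/\varepsilon)\rceil$ and $\xi=\varepsilon/(2H+2)$.

**Algorithm 1.** Call $\mathrm{Split}(\text{all policies},[0,L],0)$, and return the recorded policy with the largest $J$.

$\mathrm{Split}(\Pi,[\lambda^-,\lambda^+],i)$:

1. Set $\bar\lambda=(\lambda^-+\lambda^+)/2$.
2. Find $\pi\in\Pi$ such that, at $\bar\lambda$, every action allowed by $\Pi$ has advantage at most $\xi$.
3. Record $(\pi,\mathfrak r(\pi),\mathfrak d(\pi))$.
4. If $i<H$, call $\mathrm{Split}(\Pi_{\le\pi},[\bar\lambda,\lambda^+],i+1)$ and $\mathrm{Split}(\Pi_{\ge\pi},[\lambda^-,\bar\lambda],i+1)$. Omit a call whose box has size zero.

### 5.2 Correctness and Running Time

**Lemma 4.** *The policy $\pi$ of Line 2 is within $\xi$ of maximizing $\mathfrak r-\bar\lambda\mathfrak d$ over $\Pi$. For $\lambda\ge\bar\lambda$, the maximum of $\mathfrak r-\lambda\mathfrak d$ over $\Pi_{\le\pi}$ is within $\xi$ of the maximum over $\Pi$. The same holds for $\lambda\le\bar\lambda$ and $\Pi_{\ge\pi}$.*

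*Proof.* Subtract $\xi$ from the reward of every action that $\pi$ does not use. This changes each expected reward by an amount in $[-\xi,0]$. It makes all advantages in $\Pi$ nonpositive, so $\pi$ becomes optimal in $\Pi$ at $\bar\lambda$. It suffices to prove the claims with no loss for these modified rewards.

By irreducibility, a policy is optimal in $\Pi$ if and only if no change at a single state improves it. Increase $\lambda$ from $\bar\lambda$. Whenever the current policy is about to cease being optimal, some neighbor ties with it and then overtakes it. That neighbor has smaller risk, so by Assumption 4 it uses a smaller action. Move to it and continue.

There are finitely many such moves, and all visited policies lie in $\Pi_{\le\pi}$. The argument for decreasing $\lambda$ is symmetric. ∎

**Theorem 3.** *Consider the discounted model with fixed $\beta$, under Assumptions 2 and 4, with $1\le r,d\le L$. For every $\delta>0$, Algorithm 1 can be implemented in*
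$$O\big(kn^{\tau+\delta}H+kn^2H^2\big)$$
*operations, and it returns a policy with $J\ge\mathrm{OPT}/(1+\varepsilon)$. If the instance is $L$-conditioned and $\varepsilon<1/L$, the returned policy is optimal.*

*Proof.* Fix $\lambda\in[0,L]$ and follow the calls whose intervals contain it. By Lemma 4, each descent loses at most $\xi$ in the maximum of $\mathfrak r-\lambda\mathfrak d$. If the next box has size zero, its policy has just been recorded. At depth $H$, the recorded policy is within $\xi+L|\lambda-\bar\lambda|\le\xi+L^22^{-H}$ of the best in its box. In either case, some recorded policy is within $\varepsilon$ of maximizing $\mathfrak r-\lambda\mathfrak d$.

Apply this to $\lambda^*=\omega\mathfrak r^*/\mathfrak d^*\le L$, where $(\mathfrak d^*,\mathfrak r^*)$ belongs to an optimal policy. The resulting recorded policy satisfies
$$(1+\varepsilon)\mathfrak r\ \ge\ \mathfrak r+\varepsilon\ \ge\ \mathfrak r^*\big(1+\omega(\mathfrak d/\mathfrak d^*-1)\big)\ \ge\ \mathfrak r^*(\mathfrak d/\mathfrak d^*)^\omega .$$
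This proves the approximation guarantee. If the instance is $L$-conditioned and $\varepsilon<1/L$, this recorded policy must be $\pi^*$.

For the running time, call a state *free* if the current box allows it more than one action. A box of size $m\ge1$ has $n'\le\min(n,m)$ free states, with at most $2m$ allowed actions among them. For each such action we store a reward, a risk and a row $\hat P$ over the free states. We maintain that the values of any policy in the box solve
$$V=\hat c+\hat PV$$
on the free states, where $\hat c$ is the stored reward or the stored risk. One more row expresses the objective in terms of these values. Initially $\hat P=\beta P$, and the extra row is $1-\beta$ times the initial distribution.

When a set $Z$ of states ceases to be free, substitute
$$V_Z=(I-\hat P_{ZZ})^{-1}\big(\hat c_Z+\hat P_{Z\bar Z}V_{\bar Z}\big)$$
into the remaining rows. The action rows stay nonnegative with sums at most $\beta$. Advantages computed from them equal those of the original model.

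This substitution takes one inversion of order at most $n'$ and $O(m/n')$ square products of that order. Its cost is $O(mn^{\tau+\delta-1})$ [Bunch and Hopcroft, 1974]. Eliminating all free states in this way evaluates $\pi$ for Line 3.

For Line 2, $O(H)$ sweeps of value iteration give a greedy policy whose values are within $\xi$ of optimal at every free state [Puterman, 1994]. Its advantages are then at most $\xi$. These sweeps cost $O(mnH)$.

The sizes of the boxes at any one depth sum to at most $nk$. Summing over the $H+1$ depths gives the bound. Policies are stored through their calls, and only the winner is written out. Each comparison of two values of $J$ costs $O(1)$ operations because $\omega$ is a fixed rational. ∎

For comparison, we record the standard bound at the two endpoints.

**Proposition 2.** *For fixed $\beta$ and $\omega\in\{0,1\}$, an $L$-conditioned discounted instance can be solved exactly in $O(n^2k\log^2(2L))$ operations.*

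*Proof.* For any $\lambda\in[0,L]$, value iteration gives $g(\lambda)=\max_\pi(\mathfrak r-\lambda\mathfrak d)$, and a maximizing policy, to accuracy $1/(8L^2)$ in $O(n^2k\log(2L))$ operations.

If $\omega=0$, then $\lambda^*=0$. If $\omega=1$, then $\lambda^*$ is the root of $g$, whose slopes lie in $[-L,-1]$. Bisection finds this root to within $1/(4L^2)$ using $O(\log(2L))$ evaluations. A policy computed at the resulting $\lambda$ loses less than $1/L$ at $\lambda^*$, so it is $\pi^*$. ∎

**Corollary 1.** *Fix $\beta$ and $\omega\in(0,1)$. Consider discounted instances that satisfy Assumptions 1–4 and are $(nk)^c$-conditioned, for a sufficiently large constant $c$. Finding an optimal policy costs $\Omega(kn^\tau)$ operations when $14$ divides $n$, and $O(kn^{\tau+\delta}\log^2(nk))$ operations for every $\delta>0$. In particular, $O(kn^{2+\delta}\operatorname{polylog}(nk))$ operations suffice for every $\delta>0$ if and only if $\tau=2$.*

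*Proof.* Combine Theorem 1 with Theorem 3, taking $\varepsilon=1/(2L)$. ∎

## 6 Summary

For $0<\omega<1$, even one bit of the solution of a monotone EMRDP costs $\Omega(kn^\tau)$ operations in the algebraic model, with or without randomization. With a fixed discount factor and polynomial conditioning, this is the right bound up to a factor $n^\delta\log^2(nk)$, while the endpoints $\omega\in\{0,1\}$ take nearly linear time.

We have not matched the lower bound with a strongly polynomial algorithm, nor in the average reward model. The lower bound applies in both settings, and whether it is attained there is not settled here.

## References

[Baur and Strassen, 1983] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

[Bunch and Hopcroft, 1974] J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 28:231–236, 1974.

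[Bürgisser, 2004] P. Bürgisser. The complexity of factors of multivariate polynomials. *Foundations of Computational Mathematics*, 4:369–396, 2004.

[Bürgisser *et al.*, 1991] P. Bürgisser, M. Karpinski, and T. Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. *Computational Complexity*, 1:131–155, 1991.

[Bürgisser *et al.*, 1997] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[Chen, 2026] X. Chen. Deterministic verification and computation of real matrix products have the same arithmetic exponent. arXiv:2611.34814, 2026.

[Derman, 1962] C. Derman. On sequential decisions and Markov chains. *Management Science*, 9:16–24, 1962.

[Even and Zadorojniy, 2012] G. Even and A. Zadorojniy. Strong polynomiality of the Gass-Saaty shadow-vertex pivoting rule for controlled random walks. *Annals of Operations Research*, 201:159–167, 2012.

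[Gallo *et al.*, 1989] G. Gallo, M. D. Grigoriadis, and R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*, 18:30–55, 1989.

[Gast *et al.*, 2023] N. Gast, B. Gaujal, and K. Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. *Mathematical Methods of Operations Research*, 2023. arXiv:2203.05207.

[Graur *et al.*, 2026] A. Graur, A. Sidford, and T.-W. Tu. Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110, 2026.

[Grigoriev, 1999] D. Grigoriev. Randomized complexity lower bound for arrangements and polyhedra. *Discrete & Computational Geometry*, 21:329–344, 1999.

[Grigoriev *et al.*, 1996] D. Grigoriev, M. Karpinski, F. Meyer auf der Heide, and R. Smolensky. A lower bound for randomized algebraic decision trees. In *STOC*, 1996.

[Musco *et al.*, 2018] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: Algorithms and hardness. In *ITCS*, 2018.

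[Niño-Mora, 2001] J. Niño-Mora. Restless bandits, partial conservation laws and indexability. *Advances in Applied Probability*, 33:76–98, 2001.

[OpenAI, 2026] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[Puterman, 1994] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[Schönhage, 1981] A. Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10:434–455, 1981.

[Sonin, 1999] I. Sonin. The elimination algorithm for the problem of optimal stopping. *Mathematical Methods of Operations Research*, 49:111–123, 1999.

[Strassen, 1973] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264:184–202, 1973.

[Vassilevska Williams and Williams, 2018] V. Vassilevska Williams and R. R. Williams. Subcubic equivalences between path, matrix, and triangle problems. *Journal of the ACM*, 65(5), 2018.

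[Zadorojniy *et al.*, 2009] A. Zadorojniy, G. Even, and A. Shwartz. A strongly polynomial algorithm for controlled queues. *Mathematics of Operations Research*, 34:992–1007, 2009.

[Zadorojniy *et al.*, 2023] A. Zadorojniy, T. Osogami, and O. Davidovich. A rigorous risk-aware linear approach to extended Markov ratio decision processes with embedded learning. In *IJCAI*, 2023.
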